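# Characterizations of Lagrangian Bounds for Mixed-Binary Quadratic Optimization and of Copositive Programs in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima associated a copositive programming (CP) problem in two variables with every linearly constrained quadratic optimization problem (QOP) in nonnegative and binary variables. Its feasible region is the set below the graph of a Lagrangian bound ζ(λ). We ask which functions occur as ζ, and which sets occur as feasible regions of CP problems in two variables. For every λ₀ > 0 and r ≥ 0, we characterize the finite Lagrangian bounds on [λ₀, ∞) of feasible QOPs with r binary variables and any number of continuous variables. They are the bounded concave functions that have finitely many rational operator concave pieces and obey two further conditions. One restricts each piece in terms of r. The other applies where the bound becomes constant without a kink, and forces 2ζ‴ + 15(ζ″)² ≥ 0 for the left derivatives there. We then prove a copositive counterpart of the Helton–Vinnikov theorem. A closed convex set in the plane with nonempty interior is the feasible region of a CP problem in two variables if and only if its boundary is covered by the boundaries of finitely many rigidly convex sets. In higher dimensions, a finite cover by boundaries of spectrahedra remains necessary, and it is sufficient for strongly convex bodies under a regularity assumption.

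**Key words.** Lagrangian relaxation, copositive programming, parametric quadratic optimization, operator concave function, rigid convexity.

**AMS Classification.** 90C20, 90C25, 90C31, 14P10

## 1 Introduction

This paper concerns quadratic optimization problems (QOPs) with linear equality constraints, nonnegative variables and binary variables. Burer [4] reformulated them as completely positive programs. Arima, Kim and Kojima [1] merged all the constraints into one equation $g(u)=0$ and obtained a copositive programming (CP) problem in two variables. Its feasible region is the hypograph of the Lagrangian bound $\zeta(\lambda)$, the infimum of the objective plus $\lambda g$ over the nonnegative orthant.

It was shown in [1] that $\zeta(\lambda)$ increases to the optimal value of the QOP when, for instance, the feasible region is bounded, and that it need not reach this value. Kim, Kojima and Toh [12] based a numerical method on the doubly nonnegative version of the bound. Strong duality and attainment for copositive duals were studied further by Cifuentes, Dey and Xu [5], and exact norm penalties by Gu, Ahmed and Dey [8]. These results concern optimal values and their attainment.

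We ask about the whole curve. *Which functions are Lagrangian bounds, and which planar convex sets are defined by one copositive constraint?* Since these objects encode NP-hard problems, one might expect every concave semialgebraic shape to occur. This is not the case.

Theorem 3.1 answers the first question on every half-line $[\lambda_0,\infty)$ with $\lambda_0>0$, for each number of binary variables. Piecewise rational dependence on a parameter is classical in quadratic programming (see Väliaho [16]), and the pieces that arise are the rational members of the classes of Löwner [14] and Kraus [13]. To our knowledge, the two further restrictions that we find are new, as is the converse, which states that there are no others.

For semidefinite constraints, the second question was answered by Helton and Vinnikov [9]: the planar spectrahedra with nonempty interior are the rigidly convex sets. If auxiliary variables are allowed, all convex semialgebraic sets in the plane are obtained [15], whereas the copositive cones of order at least five have no such representation [3]. We know of no earlier characterization of the sections of copositive cones. Theorem 3.3 shows that in the plane they are exactly the convex sets assembled from finitely many rigidly convex arcs. No condition is needed at the junctions. The theorem also gives a partial extension to all dimensions.

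Section 2 fixes the notation, and Section 3 states the two theorems. They are proved in Sections 4 and 5. Section 6 lists what remains open.

## 2 Notation and symbols

We write

$$
\begin{array}{rcl}
\mathbb R^n_+ &=& \text{the set of nonnegative vectors in } \mathbb R^n,\\
\mathbb C &=& \text{the cone of copositive symmetric matrices, of any order},\\
e,\ e_i &=& \text{the vector of ones and the } i\text{th unit vector},\\
M[x] &=& x^TMx,\\
\operatorname{ind} G &=& \text{the number of negative eigenvalues of the homogenization}\\
&&\text{of a polynomial } G \text{ of degree at most two, as a quadratic form.}
\end{array}
$$

The number $\operatorname{ind}G$ does not increase under an affine substitution, or when a nonnegative quadratic polynomial is added. Every nonnegative quadratic polynomial has the form $\|Au+b\|^2$.

A *pencil* is an affine map $L$ from $\mathbb R^d$ to the real symmetric matrices of some order. It defines the *spectrahedron* $\{y: L(y)\succeq 0\}$ and the *copositive region* $\{y:L(y)\in\mathbb C\}$.

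Let $p$ be a polynomial with $p(o)>0$ whose restriction to every real line through $o$ has only real zeros. The closure of the component of $\{p>0\}$ containing $o$ is called *rigidly convex*. By [9, Theorem 2.2 and Corollary 2.4], the rigidly convex subsets of $\mathbb R^2$ are exactly the spectrahedra with nonempty interior. By [9, Lemma 2.3], the pencil can be chosen to equal $I$ at any prescribed interior point.

## 3 Main results

### 3.1 The QOP and its Lagrangian bound

Let $r\ge0$ and $u=(s,t,x)\in\mathbb R^m$ with $s,t\in\mathbb R^r$. The QOPs of [1] can be written as

$$
\text{minimize } q(u)\quad\text{subject to } u\in\mathbb R^m_+,\ Au+b=0,\ s+t=e,\ s\in\{0,1\}^r, \tag{1}
$$

where $q$ is a quadratic polynomial with $q(0)=0$, and all data are real. The penalty function of [1] is

$$
g(u)=\|Au+b\|^2+\Gamma(s,t),\qquad \Gamma(s,t)=\|s+t-e\|^2+s^Tt. \tag{2}
$$

The *Lagrangian bound* is $\zeta(\lambda)=\inf\{q(u)+\lambda g(u):u\in\mathbb R^m_+\}$. If $Q$, $H_0$ and $H_1$ are the matrices of the homogenizations of $q$, $1$ and $g$, the CP problem of [1] is

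$$
\text{maximize } y_0\quad\text{subject to } Q-y_0H_0+\lambda H_1\in\mathbb C. \tag{3}
$$

Its constraint is equivalent to $y_0\le\zeta(\lambda)$.

For a scalar or vector $s$, put $\chi(s)=e^Ts-\frac54\|s\|^2$. The constants in our results come from the identities

$$
\Gamma(s,t)=\|t+\tfrac32s-e\|^2+\chi(s),\qquad \chi(s)=\tfrac r5-\tfrac54\|s-\tfrac25e\|^2\quad(s,t\in\mathbb R^r). \tag{4}
$$

### 3.2 The functions that occur as Lagrangian bounds

Fix $\lambda_0>0$ and $r\ge0$. We impose three conditions on a function $\phi:[\lambda_0,\infty)\to\mathbb R$.

**(a)** $\phi$ is concave and bounded. Its domain can be divided into finitely many closed intervals $J$ of positive length, called *pieces*, on each of which

$$
\phi(\lambda)=\alpha_0+\alpha_1\lambda-\alpha_2\lambda^2-\sum_j\frac{w_j}{|\lambda-p_j|}. \tag{5}
$$

Here the sum is finite, $\alpha_2\ge0$, $w_j>0$, and the real poles $p_j\notin J$ are distinct.

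**(b)** On each piece, let $\nu$ be the number of poles to the right of $J$. Then either $\nu<r$, or $\nu=r$, $\alpha_2=0$ and $\alpha_1\ge r/5$.

We call $\mu$ a *smooth endpoint* if it is the right endpoint of a piece on which $\phi$ is not constant, and $\phi'(\mu-)=0$. There is at most one, since $\phi$ is constant from $\mu$ on. At such a point there is a unique finite continued fraction (see Section 4.1)

$$
\phi(\mu)-\phi(\mu-\tau)=\cfrac{\theta_1^2\tau^2}{1-\omega_1\tau-\cfrac{\theta_2^2\tau^2}{\ddots-\cfrac{\theta_k^2\tau^2}{1-\omega_k\tau}}},\qquad \theta_i>0, \tag{6}
$$

valid for small $\tau\ge0$. Define

$$
c_1=2\theta_1,\quad \delta_1=\omega_1+\tfrac54c_1^2,\qquad c_i=\frac{4\theta_i}{5c_{i-1}},\quad \delta_i=\omega_i+\tfrac52c_i^2\quad(2\le i\le k). \tag{7}
$$

**(c)** At a smooth endpoint, the first nonzero number among $\delta_1,\dots,\delta_k$, if there is one, is positive.

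Expanding (6) gives $12\theta_1^2\delta_1=2\phi'''(\mu-)+15\phi''(\mu-)^2$. Thus (c) requires this quantity to be nonnegative, and $\delta_2,\dots,\delta_k$ only decide the case of equality.

**Theorem 3.1.** *Let $\lambda_0>0$ and $r\ge0$.*

*(i) If QOP (1) with $r$ binary variables is feasible and $\zeta(\lambda_0)>-\infty$, then $\zeta$ satisfies (a), (b) and (c) on $[\lambda_0,\infty)$.*

*(ii) If $\phi$ satisfies (a), (b) and (c), then there is a QOP (1), with $r$ binary variables and some number of continuous variables, such that $\zeta=\phi$ on $[\lambda_0,\infty)$. Its feasible region is nonempty and bounded, and its optimal value is $\lim_{\lambda\to\infty}\phi(\lambda)$.*

For $r=0$, condition (c) is vacuous, and the pieces are the rational operator monotone functions $\alpha_0+\alpha_1\lambda-\sum_j w_j/(\lambda-p_j)$ with $\alpha_1\ge0$ and all poles to the left. In general, an arbitrarily short arc of $\zeta$ gives a lower bound on the number of binary variables.

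As an illustration, let $\lambda_0=1/2$, $\epsilon>0$ and

$$
\phi(\lambda)=-\epsilon\,\frac{(1-\lambda)^2}{2-\lambda}\quad(\lambda\le1),\qquad \phi(\lambda)=0\quad(\lambda\ge1).
$$

The first piece has $\nu=1$, $\alpha_1=\epsilon$ and $\delta_1=5\epsilon-1$. For $\epsilon\ge1/5$, one binary variable suffices. For example, $\epsilon=1/5$ arises from minimizing $\frac52s^2-s$ over $s\in\{0,1\}$. For $\epsilon<1/5$, no QOP (1) of any size has this bound.

**Remark 3.2.** In the situation of (i), suppose that $\Lambda>\lambda_0$ and $\zeta'(\Lambda-)>0$. Continue $\zeta$ from $\Lambda$ along its left tangent up to any level, and then keep it constant. The resulting function satisfies (a), (b) and (c). Hence every number at least $\zeta(\Lambda)$ is the optimal value of a QOP with bounded feasible region, the same $r$, and the same bound on $[\lambda_0,\Lambda]$. No extrapolation that uses only these values can certify a better bound than $\zeta(\Lambda)$.

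### 3.3 The sets that occur as copositive regions

We now allow arbitrary symmetric matrices in (3), and also more variables.

A compact convex set $K$ with nonempty interior is *strongly convex* if there is $c>0$ such that $n^T(x-y)\ge c\|x-y\|^2$ for all $y\in K$, $x\in\partial K$ and outer unit normals $n$ at $x$. A *regular patch at $\bar y$* is a set

$$\{x\in\partial S: p_1(x)\ge0,\dots,p_l(x)\ge0\},\qquad l\ge0,$$

with the following properties.

- The spectrahedron $S=\{y:L(y)\succeq0\}$ contains $\bar y$, the pencil $L$ is positive definite somewhere, and $L(\bar y)$ has a one-dimensional kernel.
- The polynomials $p_j$ vanish at $\bar y$, and all have positive derivative along some common tangent vector of $\partial S$ at $\bar y$.

**Theorem 3.3.** *Let $K\subset\mathbb R^d$, $d\ge2$, be closed and convex with nonempty interior.*

*(iii) If $K$ is a copositive region, then $\partial K$ is covered by the boundaries of finitely many spectrahedra with nonempty interior.*

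*(iv) Let $d=2$. Then $K$ is a copositive region if and only if $\partial K$ is covered by the boundaries of finitely many rigidly convex sets.*

*(v) Let $K$ be compact and strongly convex. If, near each of its points $\bar y$, $\partial K$ coincides with a finite union of regular patches at $\bar y$, then $K$ is a copositive region.*

For example, every closed convex planar set bounded by finitely many segments and conic arcs is a copositive region. The proof of (iv) also shows that each one-sided boundary arc of a planar copositive region either begins with a segment or has finite nonzero curvature at its initial point. Hence the unit disc of the $\ell_p$ norm is a copositive region exactly when $p\in\{1,2,\infty\}$.

## 4 Proof of Theorem 3.1

### 4.1 A normal form for a piece

Let (5) hold on $J$, and let $\mu\in J$. Put $\beta_j=1/(\mu-p_j)$ and $a_j^2=w_j|\beta_j|^3$. If $\alpha_2>0$, add one index with $\beta_j=0$ and $a_j^2=\alpha_2$. With $B=\operatorname{diag}(\beta_1,\dots,\beta_k)$, formula (5) becomes

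$$
\phi(\mu+h)=\phi(\mu)+\gamma h-h^2a^T(I+hB)^{-1}a, \tag{8}
$$

where $\gamma$ is the derivative of the piece at $\mu$. The $\beta_j$ are distinct, the $a_j$ are nonzero, and $I+hB\succ0$ for $\mu+h\in J$. These data are unique up to their order and the signs of the $a_j$. Conversely, every such expression has the form (5). Define

$$
G(z)=\gamma+2a^Tz+B[z],\qquad F(z)=\phi(\mu)+\|z\|^2-\mu G(z).
$$

For $\lambda=\mu+h\in J$,

$$
\phi(\lambda)=\min_{z\in\mathbb R^k}\{F(z)+\lambda G(z)\},\quad\text{with minimizer } z(h)=-h(I+hB)^{-1}a. \tag{9}
$$

Exactly $\nu$ of the $\beta_j$ are negative. If $\alpha_2=0$, the Schur complement of $B$ in the matrix of $G-r/5$ is $\gamma-a^TB^{-1}a-r/5=\alpha_1-r/5$. If $\alpha_2>0$, then $\operatorname{ind}(G-r/5)=\nu+1$. Therefore

$$
\text{(b) holds on } J\iff \operatorname{ind}(G-r/5)\le r. \tag{10}
$$

At a smooth endpoint, $\gamma=0$ and $k\ge1$. There we always use the orthonormal basis obtained from $a,Ba,\dots,B^{k-1}a$ by the Lanczos process [7]. In this basis $a=\theta_1e_1$, and $B$ is tridiagonal with diagonal $\omega_1,\dots,\omega_k$ and off-diagonal $\theta_2,\dots,\theta_k$, where all $\theta_i>0$. Successive Schur complements in (8) give (6). Its coefficients are unique, since they can be read off successively from the Taylor expansion. Moreover,

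$$
z_i(-\tau)=\theta_1\cdots\theta_i\,\tau^i+O(\tau^{i+1}). \tag{11}
$$

Put $\sigma_i(z)=c_iz_i-c_{i+1}z_{i+1}$ for $i<k$, and $\sigma_k(z)=c_kz_k$. Comparing coefficients by (7), we obtain

$$
G=G_1,\qquad\text{where}\quad G_l(z)=\sum_{i=l}^k\bigl(\chi(\sigma_i(z))+\delta_iz_i^2\bigr). \tag{12}
$$

The polynomial $G_l$ depends only on $z_l,\dots,z_k$, and its linear part is $c_lz_l$.

### 4.2 Proof of assertion *(i)*

As an infimum of nondecreasing affine functions, $\zeta$ is concave, nondecreasing and upper semicontinuous. It is bounded above by the objective value of a feasible point. Hence it is bounded and continuous on $[\lambda_0,\infty)$.

*Condition (a).* A quadratic function that is bounded below on a polyhedron attains its infimum there [6]. Take a minimizer $u$ of $q+\lambda g$ on $\mathbb R^m_+$ with minimal support $\mathcal I$. On the coordinate subspace $\mathbb R^{\mathcal I}$, the gradient at $u$ vanishes and the Hessian is positive semidefinite. The Hessian is in fact positive definite, since moving along a kernel vector would give a minimizer with smaller support.

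For each $\mathcal I$, the minimizer $u_{\mathcal I}(\lambda)$ on $\mathbb R^{\mathcal I}$ is rational in $\lambda$ wherever this Hessian is positive definite. Thus $\zeta(\lambda)$ is the least value among those of finitely many rational candidates that are defined and lie in $\mathbb R^m_+$. We can therefore divide $[\lambda_0,\infty)$ into finitely many closed intervals $J$, in the interior of each of which one fixed candidate $u_{\mathcal I}$ is optimal.

For $\mu$ in the interior of $J$, choose affine coordinates on $\mathbb R^{\mathcal I}$ in which $q+\mu g$ is $\zeta(\mu)$ plus the squared norm. Decompose the linear coefficient vector of $g$ along the eigenspaces of its quadratic part, and restrict to the span of the nonzero components. This span contains the minimizers for all $\lambda$ in the interior of $J$. We obtain (8) for $\phi=\zeta$, together with an affine map $U:\mathbb R^k\to\mathbb R^m$ such that

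$$
F=q\circ U,\qquad G=g\circ U,\qquad U(z(h))\ge0. \tag{13}
$$

Since $\zeta$ is continuous, no pole lies at an endpoint of $J$. This proves (a), and shows that $I+hB\succ0$ on all of $J$. We may then repeat the construction inside $\mathbb R^k$, centered at any point of $J$. Hence (13) is available for every $\mu\in J$, including the endpoints, and for all $\mu+h\in J$.

*Condition (b).* Let $s(z)$ be the $s$-component of $U(z)$. By (2) and (4),

$$
G(z)\ge\chi(s(z))=\tfrac r5-\tfrac54\|s(z)-\tfrac25e\|^2\qquad(z\in\mathbb R^k). \tag{14}
$$

Hence $\operatorname{ind}(G-r/5)\le r$, and (10) applies.

*Condition (c).* At a smooth endpoint, $U(0)\ge0$ and $g(U(0))=0$, so $U(0)$ is feasible. Since $\Gamma$ is symmetric in $s_j$ and $t_j$, we may exchange them so that $s(0)=0$. Each $s_j(z)$ is then a linear form. By (11) and (13), its first nonzero coefficient is positive.

We argue by induction on $l\le k$. Suppose that $\delta_i=0$ and $s_i=\sigma_i$ for all $i<l$. By (12) and (14),

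$$R=G_l-\sum_{j\ge l}\chi(s_j)$$

is nonnegative and vanishes at $0$. Its linear part is therefore zero, that is, $\sum_{j\ge l}s_j=c_lz_l$. By the sign of the first coefficients, the forms $s_j$ with $j\ge l$ do not involve $z_1,\dots,z_{l-1}$, and the numbers $s_j(e_l)$ are nonnegative with sum $c_l$. Thus

$$
0\le R(e_l)=\delta_l-\tfrac54\Bigl(c_l^2-\sum_{j\ge l}s_j(e_l)^2\Bigr)\le\delta_l .
$$

If $\delta_l=0$, exactly one of these numbers is nonzero, and we renumber so that $s_l(e_l)=c_l$. The differential of $R$ vanishes at its zero $e_l$, and it equals $\frac52c_l(s_l-\sigma_l)$. Hence $s_l=\sigma_l$, and the induction continues. This proves (c). ∎

### 4.3 Proof of assertion *(ii)*

Since $\phi$ is concave and bounded, it is nondecreasing. Let $\phi^*$ be its limit. We first realize $\phi$ locally and then join the realizations.

A *model* is a pair $(q,g)$ of quadratic polynomials in $u=(s,t,x)$, with $s,t\in\mathbb R^r$, such that $g-\Gamma\ge0$ on the whole space. Thus $g$ has the form (2), while $q$ may have a constant term. A point $u\ge0$ is *valid* if $q(u)+\lambda g(u)\ge\phi(\lambda)$ for all $\lambda\ge\lambda_0$. It is *tight at $\lambda$* if equality holds at $\lambda$.

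A *local model for a set $T$* is a model with a polytope $P$ in the orthant, such that $P$ contains a tight point for each $\lambda\in T$ and all nonnegative points near $P$ are valid.

We use the following consequence of concavity.

**(S)** An affine function that majorizes $\phi$ on $[\mu_1,\mu_2]$ and has slope in $[\phi'(\mu_2-),\phi'(\mu_1+)]$ majorizes $\phi$ on $[\lambda_0,\infty)$.

The next lemma transfers negative curvature to the binary variables.

**Lemma 4.1.** *Let $\Psi$ be a quadratic form on $\mathbb R^n$ with at most $p$ negative eigenvalues. Let $\bar y\in\mathbb R^n$ be nonzero, and let $v\in\mathbb R^p$ be nonzero unless $p=0$. If $\Psi(\bar y)+\|v\|^2>0$, there are a linear map $\eta:\mathbb R^n\to\mathbb R^p$ and numbers $C>0$ and $\kappa\in[0,1)$ such that $\eta(\bar y)=\kappa v$ and*

$$\Psi(y)+\|\xi\|^2+C\|\xi-\eta(y)\|^2\ge0\qquad(y\in\mathbb R^n,\ \xi\in\mathbb R^p).$$

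*Proof.* The case $p=0$ is trivial. Otherwise we first find a linear map $\eta_0$ into $\mathbb R^p$ with $\Psi+\|\eta_0\|^2\ge0$ and $\|\eta_0(\bar y)\|<\|v\|$.

If $\Psi(\bar y)\ne0$ or $\bar y$ lies in the kernel of $\Psi$, extend $\bar y$ to a $\Psi$-orthogonal basis and let $\|\eta_0\|^2$ cancel the negative squares. Then $\|\eta_0(\bar y)\|^2=\max\{0,-\Psi(\bar y)\}<\|v\|^2$.

In the remaining case there are coordinates with $\bar y=e_1$ and $\Psi=y_1y_2+\Psi'(y_3,\dots,y_n)$. Take $\epsilon y_1-y_2/(4\epsilon)$ as one component of $\eta_0$, with $0<\epsilon<\|v\|$. Let the other $p-1$ components cancel the negative squares of $\Psi'$.

After an orthogonal transformation, $\eta_0(\bar y)$ is a nonnegative multiple of $v$. Put $\eta=(1+1/C)^{1/2}\eta_0$ with $C$ large. The minimum of $\|\xi\|^2+C\|\xi-\eta(y)\|^2$ over $\xi$ is $\|\eta_0(y)\|^2$, which proves the inequality. ∎

**Lemma 4.2.** *The half-line $[\lambda_0,\infty)$ is covered by finitely many sets that have local models.*

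*Proof.* By compactness, it suffices to treat a neighborhood of infinity and each one-sided neighborhood of a point $\mu$ within a piece $J$. In each case we give a model and a path of tight points that converges to a point near which all nonnegative points are valid. We then take for $P$ a small box around that point, intersected with the orthant.

*Case 1: a neighborhood of infinity.* On the last piece $[\mu,\infty)$, boundedness gives $\phi=\phi^*-\sum_j w_j/(\lambda-p_j)$. Take

$$q=\phi^*-\sum_jw_j(2x_j+p_jx_j^2),\qquad g=\Gamma+\sum_jw_jx_j^2 .$$

Then $q+\lambda g\ge\phi(\lambda)$ on the orthant for $\lambda\ge\mu$, with equality at $s=0$, $t=e$, $x_j=1/(\lambda-p_j)$. For small $x$ we have $q\ge\phi(\mu)$, which gives the inequality for $\lambda\le\mu$ as well. The model $(\phi^*,\Gamma)$ handles every piece on which $\phi$ is constant.

*Case 2: $\gamma>0$ in (8).* For the right side of $\mu$, choose all $a_j<0$. For the left side, choose all $a_j>0$. Then $z(h)\ge0$ on the side considered. For small $z\ge0$, the number $G(z)$ is close to $\gamma$, and it is at most $\gamma$ in the first case and at least $\gamma$ in the second. The piece is strictly concave unless $k=0$. Hence (9) and (S) give

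$$F(z)+\lambda G(z)\ge\phi(\lambda)\qquad\text{for all }\lambda\ge\lambda_0\text{ and all small } z\ge0.$$

By (10), Lemma 4.1 applies to the homogenization $\Psi$ of $\frac45(G-r/5)$, with $p=r$, $\bar y=(1,0)$ and $v=-\frac25e$. Indeed, $\Psi(\bar y)+\|v\|^2=\frac45\gamma>0$. Put $\bar s(z)=\frac25e+\eta(1,z)$. In the variables $(s,t,z)$, define

$$q=F(z),\qquad g=G(z)+\tfrac54C\|s-\bar s(z)\|^2+\|t+\tfrac32s-e\|^2 .$$

By (4) and the lemma with $\xi=s-\frac25e$, this is a model. Since $g\ge G(z)$, nonnegative points with small $z$ are valid. The path $z=z(h)$, $s=\bar s(z)$, $t=e-\frac32s$ is tight. It is nonnegative for small $h$ on the side considered, because $\bar s(0)=\frac25(1-\kappa)e$.

*Case 3: $\gamma=0$ on a nonconstant piece.* Then $\mu$ is a smooth endpoint. We construct a model in which $z$ is a linear function of $u$, $q=F(z)$, and $g\ge G(z)$ on the orthant. We also give a continuous nonnegative path $u(\tau)$, for small $\tau\ge0$, along which $z=z(-\tau)$ and $g=G(z)$.

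This suffices. The path is tight by (9). For $u\ge0$ near $u(0)$, the function $q(u)+\lambda g(u)$ majorizes $\phi$ on $J$ and has a small nonnegative slope. So $u$ is valid by (S).

Suppose first that all $\delta_i$ vanish. The forms $\sigma_i$ are linearly independent, so (10) and (12) give $k\le r$. Define $z$ by $\sigma_i(z)=s_i$ for $i\le k$, and take $g=\Gamma$. The path is given by $s_i=\sigma_i(z(-\tau))$ for $i\le k$, $s_i=0$ for $i>k$, and $t=e-\frac32s$. It is nonnegative by (11).

Otherwise, by (c), there is $l$ with $\delta_1=\dots=\delta_{l-1}=0<\delta_l$. Put $r'=r-l+1$ and $z'=(z_l,\dots,z_k)$. In the coordinates $(\sigma_1,\dots,\sigma_{l-1},z')$,

$$G-\tfrac r5=-\tfrac54\sum_{i<l}(\sigma_i-\tfrac25)^2+G_l(z')-\tfrac{r'}5 .$$

Hence $\operatorname{ind}(G_l-r'/5)\le r'$ by (10). Since $G_l$ takes negative values, $r'\ge1$. Define the quadratic form

$$\Psi(z')=\tfrac45\bigl(G_l(z')-c_lz_l\bigr)+c_l^2z_l^2/r' .$$

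Then

$$G_l-\frac{r'}5=-\frac{r'}5\Bigl(1-\frac{5c_lz_l}{2r'}\Bigr)^2+\frac54\Psi ,$$

so $\Psi$ has at most $r'-1$ negative eigenvalues. Apply Lemma 4.1 with $\mathbb R^p=e^\perp\subset\mathbb R^{r'}$, with $\bar y$ the unit vector of the coordinate $z_l$, and with $v=c_l(e_1-e/r')$. This is possible because $\Psi(\bar y)+\|v\|^2=\frac45\delta_l>0$. The linear map $\bar s(z')=(c_lz_l/r')e+\eta(z')$ satisfies

$$e^T\bar s(z')=c_lz_l,\qquad \bar s(\bar y)=c_l\bigl((1-\kappa)e/r'+\kappa e_1\bigr)>0 .$$

Take as variables $s=(s_1,\dots,s_{l-1},s')$, $t$ and $z_{l+1},\dots,z_k$. Define $z_l=e^Ts'/c_l$, and define $z_{l-1},\dots,z_1$ by $\sigma_i(z)=s_i$. With $\xi=s'-(c_lz_l/r')e\in e^\perp$, we have $G(z)-\chi(s)=\frac54(\Psi(z')+\|\xi\|^2)$. Hence

$$g=G(z)+\tfrac54C\|s'-\bar s(z')\|^2+\|t+\tfrac32s-e\|^2$$

defines a model. The path is $z=z(-\tau)$, $s_i=\sigma_i(z)$ for $i<l$, $s'=\bar s(z')$ and $t=e-\frac32s$. It is nonnegative for small $\tau$, by (11) and $\bar s(\bar y)>0$. ∎

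We now join these local models $(q_j,g_j,P_j)$, $j=1,\dots,N$. They share the variables $v=(1,s,t)$ and have separate continuous variables $x^j$.

*Step 1: a common model.* Let the block $y^j$ consist of $x^j$ and one weight for each vertex $p$ of $P_j$. Write the weighted sum of the vectors $(1,p)$ as $(\bar v^j,\bar x^j)$. It is linear in $y^j$.

Regard $q_j$ and $g_j-\Gamma$ as quadratic forms in $(v,x^j)$, and choose a large $D>0$. Add to each a positive semidefinite form in $v-\bar v^j$, chosen so that the sum equals $D\|v\|^2$ when $y^j=0$. After completing squares, the two sums are

$$D\|v+L_jy^j\|^2+R_j(y^j)\quad\text{and}\quad D\|v+L_j'y^j\|^2+R_j'(y^j).$$

Here $R_j'\ge0$, because the second sum is positive semidefinite. Therefore

$$
q=D\Bigl\|v+\sum_jL_jy^j\Bigr\|^2+\sum_jR_j(y^j),\qquad
g=\Gamma+D\Bigl\|v+\sum_jL_j'y^j\Bigr\|^2+\sum_jR_j'(y^j)
$$

is a model in $u=(s,t,y^1,\dots,y^N)$. If all blocks other than $y^j$ vanish, then $q\ge q_j$ and $g\ge g_j$, with equality when $v=\bar v^j$.

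*Step 2: an exact penalty.* Put

$$
\pi_0=\Bigl\|v-\sum_j\bar v^j\Bigr\|^2+\sum_j\|x^j-\bar x^j\|^2,\qquad \pi=\pi_0+\sum_{i<j}(e^Ty^i)(e^Ty^j).
$$

The nonnegative zeros of $\pi_0$ form a nonempty polytope. Hence $\pi(u)\ge c\|u\|^2$ for some $c>0$ and all large $u\ge0$. At a nonnegative zero of $\pi$, exactly one block $y^j$ is nonzero, its weights sum to one, and $(s,t,x^j)\in P_j$. Every point of $P_j$ extends to such a zero.

A point $u\ge0$ is valid exactly when $\Phi(u)\ge0$, where

$$\Phi(u)=q(u)-V\bigl(\sqrt{g(u)}\bigr),\qquad V(\rho)=\sup_{\lambda\ge\lambda_0}\{\phi(\lambda)-\lambda\rho^2\}\le\phi^* .$$

We claim that $V$ is Lipschitz on bounded subsets of $[0,\infty)$. By (a), $\phi'(\lambda+)\le C_0^2/\lambda^2$ for some $C_0>0$. For $\rho>0$ the supremum is therefore attained at some $\lambda_\rho\le\max\{\lambda_0,C_0/\rho\}$. As a convex function of $\rho^2$, $V$ is locally Lipschitz for $\rho>0$, and almost everywhere

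$$|V'(\rho)|=2\rho\lambda_\rho\le2\max\{\lambda_0\rho,C_0\}.$$

Also $V(\rho)\to\phi^*=V(0)$ as $\rho\to0$. This proves the claim.

Let $u\ge0$ be near a zero of $\pi$ whose nonzero block is $y^j$, and let $u'$ be obtained by setting the other blocks to zero. By Step 1, $u'$ is valid. Since $e^Ty^j\ge1/2$, we have $\|u-u'\|\le2\pi(u)$. The two points have the same $(s,t)$, so writing $g$ in the form (2) gives

$$|\sqrt{g(u)}-\sqrt{g(u')}|\le\|A(u-u')\|.$$

Hence $\Phi\ge-M\pi$ near the compact zero set of $\pi$, for large $M$. The same holds for large $u$, since $\Phi\ge q-\phi^*$. On the rest of the orthant it holds by compactness. Fix such an $M$.

*Step 3: the QOP.* Every nonnegative point is valid for the model $(q+M\pi,\ g+\pi_0)$, and for each $\lambda\ge\lambda_0$ some zero of $\pi$ is tight. Thus its Lagrangian bound is $\phi$. Its feasible region is bounded because of the term $\pi_0$. As $\lambda\to\infty$, the tight points accumulate at a feasible point of value at most $\phi^*$, and validity shows that no feasible point has a smaller value.

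Finally, let $q_0$ be the constant term of the objective. With a new variable $x_0\ge0$, add $-q_0(x_0-1)^2$ to the objective and $(1+|q_0|/\lambda_0)(x_0-1)^2$ to the penalty. This removes the constant term and leaves the bound unchanged for $\lambda\ge\lambda_0$. ∎

## 5 Proof of Theorem 3.3

### 5.1 Proof of assertion *(iii)*

We use the argument behind Kaplan's copositivity test [10]. Let $K=\{y:L(y)\in\mathbb C\}$ and $\bar y\in\partial K$, and take points $y^i\notin K$ converging to $\bar y$. Let $x^i$ minimize $L(y^i)[x]$ over the nonnegative unit vectors. After passing to a subsequence, the $x^i$ have a common support $\mathcal I$ and converge to some $\bar x$.

A local minimizer of a Rayleigh quotient is a global one. Hence $L(y^i)[x^i]<0$ is the least eigenvalue of the principal submatrix $L_{\mathcal I}(y^i)$. In the limit, the least eigenvalue of $L_{\mathcal I}(\bar y)$ is $L(\bar y)[\bar x]\ge0$. Thus $\bar y$ lies on the boundary of $\{y:L_{\mathcal I}(y)\succeq0\}$.

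There are finitely many such spectrahedra. Each one with empty interior lies in the boundary of a half-space, which we use in its place. ∎

### 5.2 Proof of assertion *(iv)*

Necessity follows from (iii) and the Helton–Vinnikov theorem. For sufficiency, here and in Section 5.3, we use two observations.

First, if $P$ is a polytope whose vertices are the columns of $W$, then $\{y:L(y)[x]\ge0\text{ for all }x\in P\}$ is the copositive region of $W^TLW$.

Second, suppose that $\partial K$ is covered by the boundaries of finitely many copositive regions containing $K$. Their intersection $K'$ is a copositive region, defined by the direct sum of the pencils. It equals $K$, for otherwise a segment from an interior point of $K$ to a point of $K'\setminus K$ would cross $\partial K$ in the interior of $K'$.

*The compact case.* Fix $\bar y\in\partial K$ and one of the two directions along $\partial K$. By compactness, it suffices to find a copositive region containing $K$ whose boundary contains a short arc from $\bar y$ in that direction.

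The union of the given boundaries is a semialgebraic curve. Near $\bar y$ it consists of $\bar y$ and finitely many disjoint half-branches [2, Section 9.5], each contained in one of the boundaries. So a short arc lies in the boundary of a single spectrahedron $S$. If the arc begins with a segment, a supporting half-plane will do.

Otherwise, take as origin an interior point of the convex hull of the arc. It is interior to both $K$ and $S$. Choose linear coordinates in which $\bar y=(1,0)$ and the arc leaves $\bar y$ in the direction $(0,1)$. Write

$$S=\{y:I-y_1E_1-y_2E_2\succeq0\},$$

and let $N$ be the gauge function of $K$. For $h$ in some interval $[0,h_0]$,

$$N(1,h)=\rho(h):=\lambda_{\max}(E_1+hE_2),\qquad \rho(0)=1,\quad\rho'(0+)=0.$$

By Rellich's theorem [11, Section II.6], the eigenvalues and unit eigenvectors of $E_1+hE_2$ can be chosen analytic in $h$. After decreasing $h_0$, the function $\rho$ agrees on $[0,h_0]$ with one such branch. Its eigenvector is $v(h)=v_0+hv_1+\cdots$, and $\rho'(h)=E_2[v(h)]$. Differentiating the eigenvalue equation gives $E_2v_0=(I-E_1)v_1$. Hence

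$$\rho''(0)=2v_1^TE_2v_0=2(I-E_1)[v_1]\ge0 .$$

If this number were zero, then $E_2v_0=0$, since $I-E_1\succeq0$. It would follow that $(\rho(h)-1)v(h)^Tv_0=0$, and the arc would begin with a segment. Thus $v_1^TE_2v_0>0$ and $\rho'(h_0)>0$.

Take a cube $D$ centered at $v_1$ such that $\xi^TE_2v_0>0$ for all $\xi\in D$. Define the polytope

$$P=\{v_0+\tau\xi:0\le\tau\le\epsilon,\ \xi\in D\},$$

and for $x\in P$ put $\ell_x(y)=(y_1E_1+y_2E_2)[x]/\|x\|^2$. Note that $\ell_{v_0}(y)=y_1$. For small $\epsilon>0$, every $x\in P$ is nonzero and satisfies

$$0\le\ell_x(0,1)\le\rho'(h_0),\qquad \ell_x\le1\ \text{ on } K\cap\{y_1\le0\}.$$

The affine function $\ell_x(1,\cdot)$ lies below the convex function $N(1,\cdot)$ on $[0,h_0]$, and its slope lies between $\rho'(0)$ and $\rho'(h_0)$. So it lies below $N(1,\cdot)$ on all of $\mathbb R$. By homogeneity, $\ell_x\le N\le1$ on $K\cap\{y_1>0\}$.

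Therefore the copositive region $\{y:\ell_x(y)\le1\text{ for all }x\in P\}$ contains $K$. For small $h\ge0$, we have $v(h)\in P$, and $\ell_{v(h)}$ equals one at the point $(1,h)/\rho(h)$ of the arc. These points lie on the boundary of the region, as required.

*The unbounded case.* If $K$ contains a line, it is a polyhedron and a diagonal pencil suffices. Otherwise the closed cone $\hat K\subset\mathbb R^3$ generated by $\{1\}\times K$ has a compact base $K_1=\hat K\cap\{\ell=1\}$, for some linear form $\ell$. Homogenizing the given pencils, we see that the relative boundary of $K_1$ is covered by a line and the relative boundaries of finitely many spectrahedra in the plane $\{\ell=1\}$.

By the compact case, $K_1=\{\hat y:\ell(\hat y)=1,\ M(\hat y)\in\mathbb C\}$ for a linear pencil $M$. Since $K_1$ has no recession direction, $\hat K=\{\hat y:\ell(\hat y)\ge0,\ M(\hat y)\in\mathbb C\}$. Setting $\hat y=(1,y)$ completes the proof. ∎

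### 5.3 Proof of assertion *(v)*

Let $\Omega$ be one of the regular patches at $\bar y$. It suffices to find a copositive region containing $K$ whose boundary contains $\Omega$ near $\bar y$. We express the inequalities $p_j\ge0$ in terms of kernel vectors, and then make them linear by passing to a tensor power. Below, $c$ and $C$ are positive constants that may change from line to line.

*Step 1: kernel vectors.* By a congruence, assume that $L=I$ at some point. Let $\dot L$ be the linear part of $L$, let $v_0$ be a unit vector in $\ker L(\bar y)$, and put $\mathcal H=v_0+v_0^\perp$. Near $\bar y$, $\partial S$ is an analytic hypersurface with an analytic kernel vector $v(x)\in\mathcal H$. Its tangent hyperplane at $x$ is $\{y:L(y)[v(x)]=0\}$.

Some tangent vector field increases all the $p_j$ near $\bar y$. Moving along it shows that, locally, $\Omega$ is the closure of its interior in $\partial S$, and

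$$\operatorname{dist}(x,\Omega)\le C\sum_j\max\{0,-p_j(x)\}\qquad(x\in\partial S). \tag{15}$$

At interior points of $\Omega$, the tangent hyperplane supports $K$. By strong convexity, nearby points of $\Omega\subset K\cap S$ lie off this hyperplane, so $K$ and $S$ lie on the same side of it. Strong convexity and continuity now give

$$L(y)[v(x)]\ge c\|y-x\|^2\qquad(y\in K,\ x\in\Omega\text{ near }\bar y). \tag{16}$$

For $y\in\Omega$ near $\bar y$, the left side equals $L(y)[v(x)-v(y)]$. Hence $\|dv(\delta)\|\ge c\|\delta\|$ for tangent vectors $\delta$ at interior points of $\Omega$, and by continuity at $\bar y$.

At $\bar y$, put $Z=\mathbb Rv_0+\operatorname{range}dv$ and $W=\{\dot L(\delta)v_0:\delta\in\mathbb R^d\}$. Then $\dim Z=d$ and $v_0\in W$. For tangent $\delta$, differentiating $L(x)v(x)=0$ gives $\dot L(\delta)v_0=-L(\bar y)\,dv(\delta)$. Thus $L(\bar y)Z\subset W$. Moreover, if $\dot L(\delta)v_0\perp Z$, then $\delta$ is tangent and $L(\bar y)[dv(\delta)]=0$, so $\delta=0$. It follows that $Z$ and $W^\perp$ are complementary.

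*Step 2: polynomial inequalities for $v$.* By the inverse function theorem, every $v\in\mathcal H$ near $v_0$ has the form $v(x)+\xi$, with $x\in\partial S$ near $\bar y$ and small $\xi\in W^\perp$. By Step 1, the linear system $L(y)v\perp Z$ has a unique solution $y=Y(v)$, which is rational in $v$ and regular at $v_0$.

The projection of $L(x)v$ on $Z$ equals that of $(L(x)-L(\bar y))\xi$. Hence $Y(v(x))=x$, and $Y(v)=x+o(\|\xi\|)$ as $v\to v_0$. Clear a positive denominator in $p_j(Y(v))$ to obtain a polynomial $f_j$ on $\mathcal H$, and put $\Theta(v)=\sum_j\max\{0,-f_j(v)\}$. By (15), there is $x'\in\Omega$ with

$$\|x-x'\|\le C\Theta(v)+o(\|\xi\|).$$

Let $\Delta=v-v(x')=\xi+O(\|x-x'\|)$. Then

$$L(y)[v]=L(y)[v(x')]+2\Delta^T\dot L(y-x')v(x')+L(y)[\Delta].$$

Let $y\in K$ be near $\bar y$. The first term is at least $c\|y-x'\|^2$ by (16). Since $\xi\perp W$, the second is at most $\|y-x'\|(C\|x-x'\|+o(\|\xi\|))$ in absolute value. Since $\Delta\perp v_0$, the third is at least $c\|\xi\|^2-C\|x-x'\|^2$. Consequently,

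$$L(y)[v]\ge-C\,\Theta(v)^2\qquad(y\in K\text{ near }\bar y,\ v\in\mathcal H\text{ near }v_0). \tag{17}$$

*Step 3: a tensor power.* On the symmetric tensors of a large order $n$, define the pencil

$$\mathcal L(y)=\sum_{i=1}^nI\otimes\dots\otimes L(y)\otimes\dots\otimes I ,$$

with $L(y)$ in position $i$. Every tensor $T$ near $T_0=v_0^{\otimes n}$ is a positive multiple of $v^{\otimes n}+R$, where $v\in\mathcal H$ is near $v_0$ and $R$ is normal at $v^{\otimes n}$ to the cone of $n$th powers. The tensor $\mathcal L(y)v^{\otimes n}$ is tangent to this cone, so

$$\mathcal L(y)[v^{\otimes n}+R]=n\|v\|^{2n-2}L(y)[v]+\mathcal L(y)[R]. \tag{18}$$

Let $\ell_j$ be the linear form with $\ell_j(v^{\otimes n})=f_j(v)$ on $\mathcal H$. The normal space at $T_0$ is the orthogonal sum, over $i\ge2$, of the spaces of symmetric tensors with exactly $i$ factors in $v_0^\perp$. For $w\perp v_0$, the $i$th component of $(v_0+w)^{\otimes n}$ corresponds isometrically to $\binom ni^{1/2}w^{\otimes i}$. Since the degrees of the $f_j$ are fixed, $\ell_j$ has norm at most $C/n$ on this normal space. Also $\mathcal L(\bar y)\succeq cI$ there. Both constants are independent of $n$.

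By continuity, these two bounds (with changed constants) and $\|v\|^{2n-2}\le2$ hold for $v$ near $v_0$ and $y$ near $\bar y$, in neighborhoods that depend on $n$. If all $\ell_j(T)\ge0$, then $\Theta(v)\le C\|R\|/n$. By (17), the value of (18) for $y\in K$ near $\bar y$ is then at least $(c-C/n)\|R\|^2$. Fix $n$ so large that this is nonnegative.

For the remaining $y\in K$, (16) bounds $\mathcal L(y)[T_0]$ below by a positive constant. So let $P$ be a sufficiently small cube around $T_0$, intersected with the half-spaces $\ell_j\ge0$. Then the copositive region

$$\{y:\mathcal L(y)[T]\ge0\text{ for all }T\in P\}$$

contains $K$. For $x\in\Omega$ near $\bar y$, the tensor $v(x)^{\otimes n}$ lies in $P$ and defines a nonconstant inequality that is tight at $x$. Hence $x$ is a boundary point of this region. ∎

## 6 Concluding remarks

We have determined the Lagrangian bounds of [1] on every half-line $[\lambda_0,\infty)$ with $\lambda_0>0$, and the planar copositive regions with nonempty interior. In both cases the algebraic restrictions concern one arc at a time, and convexity is the only relation between different arcs. The constants in (b) and (c) belong to the particular weights in the penalty (2).

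Two questions remain open. Our constructions use compactness, and give no bound on the number of continuous variables or on the order of the copositive matrix. For $d\ge3$, we have not decided whether the necessary condition in (iii) is sufficient without the strong convexity and regularity assumed in (v).
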